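\documentclass[final,leqno]{siamltex704}
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Ot}{\widetilde O}
\newcommand{\Imag}{\mathop{\rm Im}}

\title{Fast application of the ideal absolute value preconditioner for piecewise homogeneous 3D Helmholtz cavities at most frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of the matrix absolute value is an ideal positive definite preconditioner for a symmetric indefinite matrix $A$. For the Helmholtz equation on a cube with $N$ grid points, the fast Fourier transform applies it in $O(N\log N)$ operations. We prove that, after a setup, this cost is attainable in a closed three-dimensional cavity of general shape. We consider finite differences with a bounded number of points per wavelength, a piecewise constant wave speed, and walls and interfaces that can be covered like surfaces, e.g., Lipschitz ones. For all frequencies outside a set whose relative measure vanishes as $N\to\infty$, a randomized setup with $O(N^{4/3+\varepsilon})$ operations allows both $|A|^{-1}$ and $A^{-1}$ to be applied to any inverse polynomial accuracy in $O(N\log N)$ operations. The method uses $O(N)$ words of $O(\log N)$ bits. If sources and receivers lie on a surface, the cost per application drops to $O(N^{8/9+\varepsilon})$. Nested dissection needs order $N^{4/3}$ storage and work per solve. No absorption and no condition on the trapping of rays are assumed.
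\end{abstract}

\section{Introduction}\label{sec:intro}

Time-harmonic waves in a closed cavity lead to large real symmetric indefinite systems $Au=f$, often with many right-hand sides. Vecharynski and Knyazev~\cite{VK} proposed solving such systems by MINRES with a symmetric positive definite (SPD) preconditioner that approximates $|A|^{-1}$, where $|A|=(A^2)^{1/2}$. They called this \textit{absolute value} (AV) preconditioning. The \textit{ideal} choice $|A|^{-1}$ gives convergence in at most two steps. AV preconditioners are also used to compute interior eigenpairs~\cite{VK2}.

The question raised in~\cite{VK} is whether AV preconditioners can be made inexpensive. The multigrid example given there has an observed iteration count that is independent of the mesh size but grows with the frequency. The ideal preconditioner is regarded as infeasible in general. We study this question in three dimensions at high frequency, where the number of points per wavelength stays bounded as the number $N$ of grid points grows.

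In this regime even $A^{-1}$ is expensive to apply. Nested dissection~\cite{George} takes order $N^2$ operations for a classical factorization, and order $N^{4/3}$ storage and work per solve. Capacitance matrix methods~\cite{BDGG,OW} reduce a constant coefficient problem to a dense system on the walls. That system has order $m\sim N^{2/3}$, so its factors again have order $N^{4/3}$ entries. Sweeping methods~\cite{EY,ZD} and shifted multigrid~\cite{YT} are designed for problems with absorbing boundaries, and their iteration counts are mainly supported by experiments. Butterfly direct solvers~\cite{LGCL} have nearly linear cost if certain ranks stay small, which is not known for closed cavities. The butterfly algorithm~\cite{MB,Ying} does multiply by the wall matrix in nearly $m$ operations. The difficulty is the inverse, which accounts for arbitrarily many reflections.

General algorithms provide another point of comparison. The block projections of Eberly et al.~\cite{EGGSV} apply the inverse of a matrix with fast products in about $m^{3/2}$ operations, after a setup of about $m^2$. They work in exact arithmetic, with no control of the word length over the reals. Kelner~\cite{Kelner} solves one sparse, polynomially conditioned system in about $m^2$ bit operations. For $m\sim N^{2/3}$, the latter count is again $N^{4/3}$.

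Our main result, Theorem~\ref{thm:main}, concerns piecewise homogeneous cavities and excludes a small set of frequencies. It gives a solver for the wall system with $m^{4/3+\varepsilon}$ work and storage, after a randomized setup of $m^{2+\varepsilon}$ operations, on words of logarithmic length. Since $m^{4/3}\sim N^{8/9}$, the reflections then cost less than one fast Fourier transform (FFT) on the volume. As a result, $|A|^{-1}$ and $A^{-1}$ are applied in $O(N\log N)$ operations with $O(N)$ storage. We know of no earlier proof of these bounds for cavities of general shape, for either operator.

The construction has two new parts. The first is a two-level method whose coarse basis is never stored. It is efficient for a bounded matrix with few small singular values. The second is a reformulation of the wall system that has both properties. We split the Green's function into six one-way parts, which become triangular matrices with bounded inverses. The inverse of the resulting system consists of compressed resolvents of self-adjoint operators. Its singular values can therefore be counted, for most frequencies, without any information on the rays.

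Several tools are borrowed. Filtered random bases and implicit sketched preconditioners appear in~\cite{HMT,DMY}. Triangular splittings of scattering operators appear in~\cite{KB}, and our sweeps are organized as in fast Volterra solvers~\cite{HLS}. The counting lemma is a variant of known weak-$L^1$ bounds for resolvents; see~\cite{AENSS}. Removing a small set of frequencies to control trapping is the approach of~\cite{LSW}, where it yields bounds on the resolvent norm.

Section~\ref{sec:general} treats general symmetric matrices. Section~\ref{sec:model} introduces the cavity problem, states the main theorem, and proves it. Section~\ref{sec:concl} summarizes the result and its limits.

\section{AV preconditioning for shifted symmetric matrices}\label{sec:general}

Throughout, $n$ is a large parameter, and the orders of all finite matrices are $n^{O(1)}$. The notation $\Ot$ hides powers of $\log n$. A quantity is \textit{negligible} if it is $O(n^{-k})$ for every fixed $k$. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\Imag Z=(Z-Z^*)/(2i)$.

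\begin{definition}\label{def:acc}
A matrix $Z$ is \emph{applied accurately} at a given cost if, for every fixed $a$, the product $Zy$ is computed for any $y$ with error at most $n^{-a}\|y\|$ in that many floating point operations on words of $O(\log n)$ bits. Implied constants may depend on $a$.
\end{definition}

Input data are assumed available to the working precision. Sums of accurately applied matrices with norms $n^{O(1)}$ are applied accurately, and so are products of a bounded number of them. We use the standard stability of the FFT and of the Cholesky factorization~\cite{Higham}.

We first reduce $|A|^{-1}$ to complex shifts by a standard quadrature; cf.~\cite{BP}.

\begin{lemma}\label{lem:quad}
Let $A$ be real symmetric with $\|A^{-1}\|\le n^4$. Fix $a\ge1$, and let $\Delta=1/(a\log n)$ and $\eta_j=e^{j\Delta}$. Then
\begin{equation}\label{eq:T}
T=\frac{2\Delta}{\pi}\sum_{n^{-a}\le\eta_j\le n^{a}}\Imag\,(A-i\eta_jI)^{-1}
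\end{equation}
is SPD and has $O(\log^2n)$ terms. Moreover,
\[
\bigl\|T-|A|^{-1}\bigr\|=O(n^{8-a}),\qquad \|(A-in^{-a}I)^{-1}-A^{-1}\|\le n^{8-a}.
\]
\end{lemma}
\begin{proof}
Let $\lambda$ be an eigenvalue of $A$. Then $\Imag(\lambda-i\eta)^{-1}=\eta/(\lambda^2+\eta^2)>0$. By Poisson summation,
\[
\frac{2\Delta}{\pi}\sum_{j\in\mathbb Z}\frac{\eta_j}{\lambda^2+\eta_j^2}
=\frac{\Delta}{\pi|\lambda|}\sum_{j\in\mathbb Z}\frac1{\cosh(j\Delta-\log|\lambda|)}
=\frac{1+O(e^{-\pi^2/\Delta})}{|\lambda|}.
\]
The terms omitted in~(\ref{eq:T}) add up to $O(n^{-a}\lambda^{-2}+n^{-a})$. The last claim follows from $|(\lambda-i\eta)^{-1}-\lambda^{-1}|\le\eta/\lambda^2$.
\end{proof}

Next, consider a system $Bx=g$ of order $m$ with $\|B\|\le1$. Assume that at most $r\ge1$ singular values of $B$ are smaller than $\delta\le1/2$. After padding with an identity block, $m$ is a power of two. Set $M=B^*B$. Given a tolerance $\omega\in(0,1)$, let $k=\lceil\delta^{-1}\log(2/\omega)\rceil$ and
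\[
p(\lambda)=\mathcal T_k\Bigl(\frac{1+\delta^2-2\lambda}{1-\delta^2}\Bigr)\Big/\mathcal T_k\Bigl(\frac{1+\delta^2}{1-\delta^2}\Bigr),
\]
where $\mathcal T_k$ is the Chebyshev polynomial. Then $p(0)=1$, $|p|\le1$ on $[0,1]$, and $|p|\le\omega$ on $[\delta^2,1]$.

Let $\Phi\in\mathbb R^{r'\times m}$ be a subsampled randomized Hadamard transform. It has norm at most $\sqrt m$, and products with $\Phi$ and $\Phi^*$ cost $O(m\log m)$. Tropp~\cite{Tropp} proved the following. If
\[
4\bigl(\sqrt{2r}+\sqrt{8\log(2rm)}\bigr)^2\log(2r)\le r'\le m,
\]
then, for any fixed real subspace of dimension $2r$, we have $\|\Phi y\|\ge0.4\|y\|$ on that subspace with probability $1-O(1/r)$. We take the least such $r'$, or $\Phi=I$ if there is none. Thus $r'=\Ot(r)$. Define
\begin{equation}\label{eq:coarse}
Y=p(M)\Phi^*,\qquad M_c=Y^*MY+\omega^2I.
\end{equation}
The setup computes the Cholesky factor of $M_c$. The matrix $Y$ is not stored. Each product with $Y$ or $Y^*$ is evaluated from~(\ref{eq:coarse}).

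\begin{algorithm}[The two-level solver]\label{alg:two}
Input: $g$. Output: $x\approx B^{-1}g$.
\begin{enumerate}
\item \emph{Smoothing}. Apply $k$ Chebyshev steps to $Mx=B^*g$, starting from zero. This gives $x_1=(I-p(M))M^{-1}B^*g$.
\item \emph{Coarse correction}. Return $x=x_1+YM_c^{-1}Y^*(B^*g-Mx_1)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $B$, $r$, and $\delta$ be as above, with $\|B^{-1}\|$ and $1/\delta$ at most $n^{O(1)}$. Suppose that $B$ and $B^*$ are applied accurately at cost $\mathsf w\ge m$. After a setup with $\Ot(r\mathsf w/\delta+r^3)$ operations, which fails with probability $O(1/r)$, Algorithm~\ref{alg:two} applies $B^{-1}$ accurately at cost $\Ot(\mathsf w/\delta+r^2)$. The additional storage is $\Ot(m+r^2)$.
\end{theorem}
\begin{proof}
Let the orthonormal columns of $V$ span the eigenvectors of $M$ with eigenvalues below $\delta^2$. Their real and imaginary parts lie in a real subspace of dimension at most $2r$. Hence, with the stated probability, all singular values of $\Phi V$ are at least $0.4$.

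Put $x_*=B^{-1}g$. There is then a vector $c_0$ with $V^*\Phi^*c_0=V^*x_*$ and $\|c_0\|\le2.5\|x_*\|$. Step~2 adds $Yc$ to $x_1$, where $c$ minimizes
\[
\|B(x_*-x_1-Yc)\|^2+\omega^2\|c\|^2 .
\]
We have $x_*-x_1-Yc_0=p(M)(x_*-\Phi^*c_0)$, and $x_*-\Phi^*c_0$ is orthogonal to $V$. The minimum is therefore at most $\omega^2\bigl((1+2.5\sqrt m)^2+2.5^2\bigr)\|x_*\|^2$. It follows that
\[
\|x_*-x\|\le5\sqrt m\,\omega\,\|B^{-1}\|^2\|g\|.
\]
We take $\omega$ to be a sufficiently small fixed power of $1/n$. Then $k=O(\delta^{-1}\log n)$. The algorithm uses $O(k)$ products with $M$, and so does each column of $M_c$. Factoring $M_c$ costs $O(r'^3)$, and a solve with it costs $O(r'^2)$. This gives the stated counts.

It remains to consider inexact operations. An error in the Chebyshev recurrence is propagated by a second kind Chebyshev polynomial of degree at most $k$. Its argument is a Hermitian matrix with spectrum in $[-1,(1+\delta^2)/(1-\delta^2)]$. The amplification is thus at most
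\[
(k+1)\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^k=n^{O(1)}.
\]
Also, the spectrum of $M_c$ lies in $[\omega^2,m+1]$. Once $\omega$ is fixed, all errors are amplified by at most $n^{O(1)}$, so words of $O(\log n)$ bits suffice.
\end{proof}

Theorem~\ref{thm:two} already has a consequence that needs no geometry.

\begin{corollary}\label{cor:sparse}
Let $H$ be real symmetric of order $m$, with $\|H\|\le1$ and $O(m)$ nonzero entries. Fix $0<\beta<1$ and take $n=m$. For all $E\in[-1,1]$ outside a set of measure $O(m^{-\beta})$, the matrix $|H-EI|^{-1}$ is applied accurately at cost $\Ot(m^{(4+2\beta)/3})$. The randomized setup costs $\Ot(m^{2+\beta})$ and fails with probability $o(1)$.
\end{corollary}
\begin{proof}
Let $\delta=m^{-(1+2\beta)/3}$ and $r=\lceil m^{(2+\beta)/3}\rceil$. The number of eigenvalues within $3\delta$ of $E$ has integral $6m\delta$ over $E$. So it exceeds $r$ only on a set of measure $O(m^{-\beta})$. We also remove the $E$ within $m^{-4}$ of the spectrum. Now apply Theorem~\ref{thm:two} to $B=(H-EI-i\eta I)/(2+\eta)$ for each $\eta$ in~(\ref{eq:T}). For $\delta\le1/3$, a singular value of $B$ below $\delta$ requires $\eta<1$ and an eigenvalue of $H$ within $3\delta$ of $E$.
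\end{proof}

On a volume grid, Corollary~\ref{cor:sparse} does not improve on nested dissection. We shall apply Theorem~\ref{thm:two} on the walls, where the matrix depends nonlinearly on $E$. The next lemma replaces the eigenvalue count. Let $\mathcal N(s;Z)$ denote the number of singular values of $Z$ greater than $s$.

\begin{lemma}\label{lem:count}
Let $H$ be a bounded self-adjoint operator on a Hilbert space, let $X$ map a finite-dimensional space into it, and put $F(z)=X^*(H-z)^{-1}X$. For all $r,s>0$,
\[
{\rm meas}\,\Bigl\{E\in\mathbb R:\ \sup_{\eta>0}\mathcal N(s;F(E+i\eta))>r\Bigr\}\le\frac{28\,\|X\|_F^2}{rs}.
\]
\end{lemma}
\begin{proof}
For $\Imag z>0$ we have $\Imag F(z)\ge0$. Therefore,
\[
(I-iF/s)^*(I-iF/s)=I+2\Imag F/s+F^*F/s^2\ge I+F^*F/s^2 .
\]
Hence $u(z)=\log|\det(I-iF(z)/s)|$ is harmonic in the upper half-plane, and
\[
u(z)\ge\tfrac12\log2\cdot\mathcal N(s;F(z))\ge0.
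\]
As $y\to\infty$, $F(iy)=iX^*X/y+O(y^{-2})$, so $yu(iy)\to\|X\|_F^2/s$. By the Herglotz representation, $u$ is the Poisson integral of a positive measure of mass $\pi\|X\|_F^2/s$. Thus $\sup_\eta u(E+i\eta)$ is bounded by the Hardy--Littlewood maximal function of that measure. The maximal function exceeds $\lambda$ on a set of measure at most $3/\lambda$ times the mass; see~\cite[Chapter~I]{Garnett}. Take $\lambda=\frac12r\log2$ and note that $6\pi/\log2<28$.
\end{proof}

\section{AV preconditioning for a cavity problem}\label{sec:model}

Consider the boundary value problem
\begin{equation}\label{eq:bvp}
-\Delta u-c^2\,\mathrm v^{-2}u=f\ \mbox{ in }\mathcal D\subset(0,1)^3,\qquad u|_{\partial\mathcal D}=0.
\end{equation}
The domain $\mathcal D$ is divided into finitely many Lipschitz subdomains, and the wave speed $\mathrm v\ge1$ is constant on each. Let $h=1/(n+1)$. Let $L$ be the $7$-point Dirichlet negative Laplacian on the grid points in $\mathcal D$, multiplied by $h^2$. After diagonal scaling, the discrete problem has the matrix
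\begin{equation}\label{eq:A}
A=H-EI,
\end{equation}
where $H={\rm diag}(\mathrm v)\,L\,{\rm diag}(\mathrm v)$ and $E=(ch)^2$.

We use only the following properties of~(\ref{eq:A}). The real symmetric matrix $H$ is indexed by a set $\Omega\subset\{1,\dots,n\}^3$. This set is partitioned into a fixed number of parts $\Omega_\alpha$, the \textit{materials}. Each material has a fixed real symmetric finite stencil, i.e., a convolution operator $L_\alpha$ on $\ell^2(\mathbb Z^3)$ whose symbol $\theta_\alpha(\xi)$ is a trigonometric polynomial. A set $\Sigma\subset\Omega$ marks the walls and interfaces.
\begin{enumerate}
\item[(A1)] The entries $H_{xy}$ are bounded by $C_0$ and vanish for $|x-y|>d_0$. The stencils have radius at most $d_0$. If $x\in\Omega_\alpha\setminus\Sigma$, then the stencil of $L_\alpha$ at $x$ lies in $\Omega_\alpha$, and row $x$ of $H$ equals row $x$ of $L_\alpha$.
\item[(A2)] For $1\le\ell\le n$, the set $\Sigma$ is covered by $C_0(n/\ell)^2$ cubes of side $\ell$.
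\item[(A3)] The shift $E$ lies in a fixed compact interval $\mathcal I$ that contains no critical value of any $\theta_\alpha$.
\end{enumerate}

Problem~(\ref{eq:bvp}) satisfies (A1) and (A2). Its symbols are $\mathrm v_\alpha^2\sum_{l}(2-2\cos\xi_l)$, with critical values $0$, $4\mathrm v_\alpha^2$, $8\mathrm v_\alpha^2$, and $12\mathrm v_\alpha^2$. So (A3) holds for $\gamma\le ch\le\pi/5$ with any fixed $\gamma>0$; the upper bound is the resolution rule used in~\cite{VK}. The assumptions also admit higher order stencils, Neumann walls, and thin screens.

\begin{theorem}\label{thm:main}
Assume {\rm (A1)--(A3)}, and fix $0<\beta<1/2$, $\varepsilon>0$, and $a\ge1$. There is a set $\mathcal E\subset\mathcal I$ of measure $O(n^{-\beta})$ such that, for every $E\in\mathcal I\setminus\mathcal E$, the matrix $A=H-EI$ is nonsingular and the following holds.
\begin{enumerate}
\item[\rm(i)] A randomized setup takes $O(n^{4+\beta+\varepsilon})$ operations and succeeds with probability $1-O(1/n)$.
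\item[\rm(ii)] After a successful setup, for every real $f$, both $|A|^{-1}f$ and $A^{-1}f$ are computed with error at most $n^{-a}\|f\|$ in $O(n^3\log n)$ operations.
\item[\rm(iii)] If $f$ is supported on $\Sigma$ and the result is needed only on $\Sigma$, then $O(n^{(8+2\beta)/3+\varepsilon})$ operations suffice.
\end{enumerate}
All stages use $O(n^3)$ words of $O(\log n)$ bits. The constants depend only on $C_0$, $d_0$, the stencils, $\mathcal I$, $\beta$, $\varepsilon$, and $a$.
\end{theorem}

The bounds in the abstract follow with $N=n^3$ and $\beta=\varepsilon$ small. In the proof we may decrease $\varepsilon$ so that $(8+2\beta)/3+\varepsilon<3$, and we may assume that $n$ is large. We write $z=E+i\eta$ with $E\in\mathcal I$ and $\eta>0$.

\subsection{Reduction to the walls}\label{sub:walls}

Take one copy of $\mathbb Z^3$ for each material, and let $H_0=\bigoplus_\alpha L_\alpha$ act on their disjoint union $\mathbb X$. We regard $\Omega_\alpha$ as a subset of copy $\alpha$. Let $H_1$ be the direct sum of $H$ and the compression of $H_0$ to $\mathbb X\setminus\Omega$.

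Let $\Gamma\subset\mathbb X$ consist of the points, in all copies, within distance $d_0$ of $\Sigma$. Let $P:\ell^2(\Gamma)\to\ell^2(\mathbb X)$ be the extension by zero. By (A1) and symmetry,
\[
H_1=H_0+PWP^*,
\]
where $W$ is symmetric and has $O(1)$ nonzero entries per row, all bounded. By (A2), $\Gamma$ meets $O((n/\ell)^2)$ dyadic cubes of side $\ell$ for $1\le\ell\le2n$. In particular, $|\Gamma|=O(n^2)$.

Put $R_j=(H_j-z)^{-1}$ for $j=0,1$. The block of $R_1$ on $\Omega$ is $(A-i\eta I)^{-1}$. Define
\[
G=P^*R_0P,\qquad S=I+WG.
\]
The resolvent identities $R_0-R_1=R_0PWP^*R_1=R_1PWP^*R_0$ give, by multiplying out,
\begin{equation}\label{eq:ids}
S^{-1}=I-WP^*R_1P,\qquad R_0PS^{-1}=R_1P,\qquad S^{-1}WP^*R_0=WP^*R_1 .
\end{equation}
This yields the capacitance formula
\begin{equation}\label{eq:cap}
R_1=R_0-R_0PS^{-1}WP^*R_0 .
\end{equation}

We do not apply Theorem~\ref{thm:two} to $S$ itself. Waves that graze the walls can make $\|G\|$ grow with $n$, which would increase the degree of the smoother. The next two subsections remove this obstacle.

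\subsection{One-way splitting of the Green's function}\label{sub:split}

The following construction is made in each copy of $\mathbb Z^3$, and we omit the index $\alpha$. Let $e_1,\dots,e_6$ be the coordinate unit vectors and their negatives. Every nonzero vector $v$ satisfies $v\cdot e_\nu\ge|v|/\sqrt3$ for some $\nu$. By (A3), the frequency torus is therefore covered by the open sets
\[
\{\theta\notin\mathcal I\},\qquad\{\nabla\theta\cdot e_\nu>|\nabla\theta|/2\},\quad\nu=1,\dots,6.
\]
Fix a smooth partition of unity $\chi_0,\chi_1,\dots,\chi_6\ge0$ with compact supports in these sets, in this order. It does not depend on $z$ or $n$. The same symbols denote the corresponding Fourier multipliers, which commute with $R_0$. All cutoffs are built from elementary functions, so that each value costs $\Ot(1)$ operations.

Let $g_\nu$ be the convolution kernel of $\chi_\nu R_0$. Its symbol is $\chi_\nu/(\theta-z)$. For $\nu\ge1$ we use the representation
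\begin{equation}\label{eq:time}
g_\nu(x)=i\int_0^\infty e^{i\tau z}w_\tau(x)\,d\tau,\qquad
w_\tau(x)=\frac1{(2\pi)^3}\int\chi_\nu(\xi)\,e^{i(x\cdot\xi-\tau\theta(\xi))}\,d\xi .
\end{equation}
On the support of $\chi_\nu$, we have $0<c_1\le|\nabla\theta|\le c_2$, and $\nabla\theta$ makes an angle of at most $\pi/3$ with $e_\nu$. Hence $|x-\tau\nabla\theta|\ge c_3(|x|+\tau)$ on this support, with $c_3>0$, in each of the three cases
\begin{equation}\label{eq:cases}
x\cdot e_\nu\le|x|/3,\qquad\tau\ge2|x|/c_1,\qquad|x|\ge2c_2\tau .
\end{equation}
In these cases, repeated integration by parts in $\xi$ gives
\begin{equation}\label{eq:nonstat}
|w_\tau(x)|\le C_k(1+|x|+\tau)^{-k}\quad\mbox{for every }k.
\end{equation}

Let $\kappa$ be smooth and nonincreasing, with $\kappa=1$ on $(-\infty,1]$ and $\kappa=0$ on $[2,\infty)$. Let $\psi_\nu$ be smooth on $\mathbb R^3\setminus\{0\}$ and homogeneous of degree zero. We require $\psi_\nu=1$ where $x\cdot e_\nu\ge|x|/3$, and $\psi_\nu=0$ where $x\cdot e_\nu\le|x|/4$. For $\nu\ge1$ and $t=1,2,4,\dots$, define
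\[
\rho_\nu(x)=\psi_\nu(x)\bigl(\kappa(x\cdot e_\nu/2)-\kappa(x\cdot e_\nu)\bigr),\qquad
c_{\nu,t}(x)=\rho_\nu(x/t)\,g_\nu(x).
\]
The function $\rho_\nu$ is smooth and compactly supported, and
\begin{equation}\label{eq:supp}
c_{\nu,t}(x)\ne0\quad\mbox{implies}\quad x\cdot e_\nu>t\ \mbox{ and }\ |x|\le16t .
\end{equation}
Set $b_\nu=g_\nu-\sum_tc_{\nu,t}$ for $\nu\ge1$, and $b_0=g_0$.

\begin{lemma}\label{lem:rem}
For every $k$ and $0\le\nu\le6$, we have $|b_\nu(x)|\le C_k(1+|x|)^{-k}$, uniformly in $E\in\mathcal I$ and $\eta>0$.
\end{lemma}
\begin{proof}
On the support of $\chi_0$, $|\theta-z|$ is bounded below. So all derivatives of the symbol of $b_0$ are uniformly bounded, which settles the case $\nu=0$.

For $\nu\ge1$, the sum $\sum_t\rho_\nu(x/t)$ telescopes to $\psi_\nu(x)(1-\kappa(x\cdot e_\nu))$. Thus $b_\nu(x)=0$ unless $x\cdot e_\nu\le|x|/3$ or $|x|\le6$. In the first case, integrate~(\ref{eq:nonstat}) over $\tau$. In the second, use $|w_\tau|\le1$ for $\tau\le12/c_1$ and~(\ref{eq:nonstat}) for larger $\tau$.
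\end{proof}

Let $G_\nu=P^*\chi_\nu R_0P$, so that $G=\sum_{\nu=0}^6G_\nu$. Let $C_{\nu,t}$ be the compression to $\Gamma$ of the convolution with $c_{\nu,t}$. It vanishes for $t>2n$. Let $\gamma_0$ be a uniform bound on the $\ell^1$ norms of the $b_\nu$. Define
\[
K_\nu=i(1+\gamma_0)I+\sum_tC_{\nu,t}\quad(1\le\nu\le6),\qquad D=G-\sum_{\nu=1}^6K_\nu .
\]
By~(\ref{eq:supp}), $K_\nu$ is lower triangular when $\Gamma$ is ordered by $x\cdot e_\nu$.

The symbol $\chi_\nu/(\theta-z)$ has a nonnegative imaginary part, so $\Imag G_\nu\ge0$. Since $\|G_\nu-\sum_tC_{\nu,t}\|\le\gamma_0$, we get $\Imag K_\nu\ge I$. Together with Lemma~\ref{lem:rem}, this gives
\begin{equation}\label{eq:bounds}
\|K_\nu^{-1}\|\le1,\qquad\|K_\nu-G_\nu\|=O(1),\qquad\|D\|=O(1).
\end{equation}

\subsection{A bounded wall system}\label{sub:bounded}

Introduce the unknowns $y_\nu=K_\nu\sigma$. The equation $S\sigma=g$ becomes the case $h_1=\dots=h_6=0$ of the system
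\begin{equation}\label{eq:B}
\begin{array}{rcll}
(I+WD)\sigma+W(y_1+\dots+y_6)&=&g,\\[2pt]
\sigma-K_\nu^{-1}y_\nu&=&h_\nu,&\quad\nu=1,\dots,6.
\end{array}
\end{equation}
By~(\ref{eq:bounds}), the matrix of~(\ref{eq:B}) is bounded uniformly in $n$ and $z$. We divide it by a constant to obtain a matrix $B(z)$ of order $7|\Gamma|$ with $\|B(z)\|\le1$.

The inverse of $B(z)$ contains products of three matrices that may each be large. The next theorem shows that these products create no more large singular values than a single resolvent does.

\begin{theorem}\label{thm:flat}
We have $\|B(z)^{-1}\|=O(1+1/\eta)$. Moreover, there is a constant $\delta_0>0$ with the following property. Given $0<\delta\le\delta_0$ and $r\ge1$, for all $E\in\mathcal I$ outside a set of measure $O(n^2\delta/r)$ and for all $\eta>0$, the matrix $B(E+i\eta)$ has at most $r$ singular values below $\delta$.
\end{theorem}
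\begin{proof}
The solution of~(\ref{eq:B}) is
\[
\sigma=S^{-1}\Bigl(g+W\sum_{\mu=1}^6K_\mu h_\mu\Bigr),\qquad y_\nu=K_\nu(\sigma-h_\nu).
\]
Substitute $K_\nu=G_\nu+(K_\nu-G_\nu)$ and expand. By~(\ref{eq:bounds}), every term is, up to bounded left and right factors, one of the following matrices. The right-hand sides come from~(\ref{eq:ids}), (\ref{eq:cap}), and $\chi_\mu R_0=R_0\chi_\mu$:
\begin{eqnarray*}
G_\nu&=&P^*\chi_\nu R_0P,\\
S^{-1}&=&I-WP^*R_1P,\\
G_\nu S^{-1}&=&P^*\chi_\nu R_1P,\\
S^{-1}WG_\mu&=&WP^*R_1\chi_\mu P,\\
G_\nu S^{-1}WG_\mu&=&P^*\chi_\nu(R_0-R_1)\chi_\mu P .
\end{eqnarray*}

Let $X=[P,\chi_1P,\dots,\chi_6P]$ and $F_j(z)=X^*R_jX$. The operator $X$ does not depend on $z$, and $\|X\|_F^2\le7|\Gamma|=O(n^2)$. We have shown that
\[
B(z)^{-1}=Z+\sum_{l=1}^{l_0}Z_l'\,F_{j_l}(z)\,Z_l'',\qquad j_l\in\{0,1\},
\]
where $l_0$ is an absolute constant and $Z$, $Z_l'$, and $Z_l''$ are uniformly bounded. The first claim follows from $\|F_j\|\le7/\eta$.

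By Weyl's inequality, $\mathcal N(s_1+s_2;Z_1+Z_2)\le\mathcal N(s_1;Z_1)+\mathcal N(s_2;Z_2)$. Hence, for small $\delta$ and a constant $c_4>0$,
\[
\mathcal N(1/\delta;B(z)^{-1})\le l_0\max_{j=0,1}\mathcal N(c_4/\delta;F_j(z)).
\]
Apply Lemma~\ref{lem:count} to $H_0$ and $H_1$, with $s=c_4/\delta$ and with $r/l_0$ in place of $r$.
\end{proof}

\subsection{Fast products and sweeps}\label{sub:fast}

We now show that a product with $B(z)$ costs little more than $n^2$. From here on, $\eta$ and $1/\eta$ are at most $n^{O(1)}$, and $\Lambda=n^{\varepsilon/4}$. A scale $t$ is \textit{short} if $t<\Lambda$, and \textit{long} if $\Lambda\le t\le2n$. We write $\hat c(\xi)=\sum_xc(x)e^{-ix\cdot\xi}$.

\begin{lemma}\label{lem:shell}
If $t$ is long and $|\theta(\xi)-E|>3\Lambda/t$, then $\hat c_{\nu,t}(\xi)$ is negligible.
\end{lemma}
\begin{proof}
Put $\mu=\Lambda/t\le1$. Split the symbol $\chi_\nu/(\theta-z)$ into a near part, obtained by multiplying it by $\kappa(|\theta-E|/\mu)$, and the remaining far part.

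The derivatives of order $k$ of the far part are $O(\mu^{-1-k})$. So its kernel is $O(\mu^{-1}(\mu|x|)^{-k})$. On the support of $\rho_\nu(\cdot/t)$, which contains $O(t^3)$ grid points, this is $O(n\Lambda^{-k})$.

The near part is bounded by $1/\eta$ and is supported where $|\theta-E|\le2\mu$. The distance from this support to $\xi$ is at least a constant times $\mu$. Multiplying the kernel by $\rho_\nu(x/t)$ convolves the symbol with $\sum_x\rho_\nu(x/t)e^{-ix\cdot\zeta}$. By summation by parts, this function is $O(t^3(t|\zeta|)^{-k})$ for $\zeta\in[-\pi,\pi]^3$. The near part therefore contributes $O(t^3\Lambda^{-k}/\eta)$. Since $k$ is arbitrary, both contributions are negligible.
\end{proof}

For a long scale $t$, let
\[
\Xi_t=\Bigl\{\xi\in\frac{2\pi}{64t}\mathbb Z^3\cap[0,2\pi)^3:\ |\theta(\xi)-E|\le3\Lambda/t\Bigr\}.
\]
This set does not depend on $\eta$. Call two dyadic cubes of side $t$ \textit{close} if their distance in the maximum norm is at most $16t$. Each cube is close to $O(1)$ cubes. By~(\ref{eq:supp}), $c_{\nu,t}$ couples only close cubes. For $x$ and $y$ in close cubes, discrete Fourier inversion with period $64t$ has no aliasing. Lemma~\ref{lem:shell} then gives, up to a negligible error,
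\begin{equation}\label{eq:plane}
c_{\nu,t}(x-y)=(64t)^{-3}\sum_{\xi\in\Xi_t}e^{i\xi\cdot x}\,\hat c_{\nu,t}(\xi)\,e^{-i\xi\cdot y}.
\end{equation}

By (A3), the set $\{|\theta-E|\le s\}$ has volume $O(s)$ in each period cell, uniformly in $E\in\mathcal I$. For $1\le\ell\le t$, a cube of side $1/\ell$ that meets $\Xi_t$ lies in such a set with $s=O(\Lambda/\ell)$. Therefore,
\begin{equation}\label{eq:cover}
\Xi_t\mbox{ meets }O(\Lambda\ell^2)\mbox{ dyadic cubes of side }1/\ell,\qquad|\Xi_t|=O(\Lambda t^2).
\end{equation}

For a dyadic cube $Q$ of side $t$, let $\mathcal F_Q=(e^{-i\xi\cdot y})_{\xi\in\Xi_t,\,y\in\Gamma\cap Q}$. The next lemma is a version of Ying's sparse Fourier transform~\cite{Ying}. We include a proof that covers the error bounds.

\begin{lemma}\label{lem:butterfly}
For a long scale $t$, the matrices $\mathcal F_Q$ and $\mathcal F_Q^*$ are applied accurately at costs whose sum over all $Q$ meeting $\Gamma$ is $\Ot(\Lambda n^2)$.
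\end{lemma}
\begin{proof}
Let $q=\lceil\log n\rceil$, and let $\sigma$ be the input vector. At level $\ell=1,2,4,\dots,t$, consider all pairs $(U,V)$ of dyadic cubes such that $U\subset Q$ has side $\ell$ and meets $\Gamma$, while $V$ has side $1/\ell$ and meets $\Xi_t$. Let $y_U$ and $\xi_V$ be their lower corners. To each pair attach the moments
\[
\sum_{y\in\Gamma\cap U}\sigma(y)\,e^{-i\xi_V\cdot y}\Bigl(\frac{y-y_U}{\ell}\Bigr)^{\mathbf k},\qquad|\mathbf k|\le q\bigl(1+\log_2(t/\ell)\bigr),
\]
where $\mathbf k$ is a multi-index. At level $1$, each sum has one term.

Let $(U',V')$ be a pair at level $2\ell$. Let $U\subset U'$ and $V\supset V'$ belong to level $\ell$. Put
\[
\zeta=\ell(\xi_{V'}-\xi_V)\in\{0,\tfrac12\}^3,\qquad\iota=(y_U-y_{U'})/\ell\in\{0,1\}^3.
\]
For $y\in U$ and $w=(y-y_U)/\ell\in[0,1)^3$,
\[
e^{-i\xi_{V'}\cdot y}\Bigl(\frac{y-y_{U'}}{2\ell}\Bigr)^{\mathbf k}
=e^{-i\xi_V\cdot y}\,e^{-i\zeta\cdot y_U/\ell}\,e^{-i\zeta\cdot w}\Bigl(\frac{w+\iota}2\Bigr)^{\mathbf k}.
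\]
Replace $e^{-i\zeta\cdot w}$ by its Taylor polynomial of degree $q$. This expresses each new moment through the moments of at most eight old pairs. The absolute values of the coefficients add up to at most $8e^{3/2}$. At level $t$, the same expansion with $\zeta=t(\xi-\xi_V)\in[0,1)^3$ gives $(\mathcal F_Q\sigma)(\xi)$ for $\xi\in V$.

Each truncation error is at most $3^{q+1}\|\sigma\|_1/(q+1)!$, which is negligible relative to $\|\sigma\|$. There are $O(\log n)$ levels with bounded row sums, so all errors are amplified by at most $n^{O(1)}$. The adjoint factors, in reverse order, apply $\mathcal F_Q^*$ with the same bounds.

By (A2) and~(\ref{eq:cover}), the number of pairs at one level, summed over $Q$, is $O((n/\ell)^2\cdot\Lambda\ell^2)=O(\Lambda n^2)$. Each pair takes $\Ot(1)$ operations.
\end{proof}

\begin{theorem}\label{thm:fast}
After a precomputation with $\Ot(n^3)$ operations and $O(n^3)$ workspace, the matrices $G$, $B(z)$, and $B(z)^*$ are applied accurately with $\Ot(\Lambda^3n^2)$ operations and storage.
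\end{theorem}
\begin{proof}
We first tabulate $g_\nu(x)$ for $|x|\le32n$. For $\nu\ge1$, truncate the integral~(\ref{eq:time}) at $\tau_*=64n/c_1$. By the second case in~(\ref{eq:cases}), the error is negligible. The truncated kernel has the explicit symbol
\[
\chi_\nu\,\frac{1-e^{-i\tau_*(\theta-z)}}{\theta-z}.
\]
By the third case in~(\ref{eq:cases}), this kernel is $O(|x|^{-k})$ for $|x|\ge2c_2\tau_*$ and every $k$. So an FFT with period a large multiple of $n$ computes it with negligible aliasing. The same FFT gives $g_0$, by Lemma~\ref{lem:rem}. Further FFTs give the values $\hat c_{\nu,t}(\xi)$. We retain these for $\xi\in\Xi_t$, together with the kernels for $|x|\le16\Lambda$.

By Lemma~\ref{lem:rem}, truncating $D$ to distances at most $\Lambda$ causes a negligible error. The truncated $D$ and the matrices $C_{\nu,t}$ at short scales have $O(\Lambda^3)$ entries per row, and we apply them directly. At a long scale, (\ref{eq:plane}) writes the block of $C_{\nu,t}$ between close cubes as $\mathcal F_{Q'}^*$ times a diagonal matrix times $\mathcal F_Q$. By Lemma~\ref{lem:butterfly}, applying every block once costs $\Ot(\Lambda^3n^2)$ in total. This proves the claim for $G$.

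It remains to solve $K_\nu\sigma=y$. We sweep through the planes $x\cdot e_\nu={\rm const}$ in increasing order and accumulate the sum $\sum_tC_{\nu,t}\sigma$. The dyadic cubes of side $t$ form slabs orthogonal to $e_\nu$. By~(\ref{eq:supp}), $C_{\nu,t}$ maps each slab into strictly later slabs. Whenever $\sigma$ is known on a whole slab of thickness $t$, we apply the blocks of $C_{\nu,t}$ that lead from this slab to later ones. When the sweep reaches a plane, the accumulated sum on it is therefore complete. A subtraction and a division by $i(1+\gamma_0)$ give $\sigma$ on that plane. Every block is used once.

Each block is applied accurately. Hence, for any prescribed $a'$, the computed vector $\tilde\sigma$ satisfies
\[
\|K_\nu\tilde\sigma-y\|\le n^{-a'}(\|y\|+\|\tilde\sigma\|).
\]
Since $\|K_\nu^{-1}\|\le1$, its error is $O(n^{-a'})\|y\|$. A sweep in the opposite direction, with the adjoint blocks, applies $(K_\nu^*)^{-1}$. These are all the operations needed for~(\ref{eq:B}) and its adjoint.
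\end{proof}

\subsection{The AV preconditioner}\label{sub:av}

By Lemma~\ref{lem:quad}, it suffices to evaluate sums
\begin{equation}\label{eq:sum}
u=\sum_{j=1}^J\varrho_j\,(A-i\eta_jI)^{-1}f,\qquad J=O(\log^2n),\quad|\varrho_j|\le1 .
\end{equation}
The imaginary part of one such sum approximates $|A|^{-1}f$, and a single term approximates $A^{-1}f$. Using~(\ref{eq:cap}) separately for each $z_j=E+i\eta_j$ would take order $J$ transforms on the volume. Because the sets $\Xi_t$ do not depend on $j$, these transforms can be shared.

\begin{algorithm}[The AV preconditioner]\label{alg:av}
Input: $f$. Output: $u$ in~(\ref{eq:sum}).
\begin{enumerate}
\item \emph{Free field}. Compute $u_0=\sum_j\varrho_jR_0(z_j)f$ on $\Omega$. Use one FFT convolution per material, with the precomputed sum of the kernels.
\item \emph{Restriction}. For each long scale $t$ and each cube $Q$ close to a cube that meets $\Gamma$, compute $\sum_{y\in Q}f(y)e^{-i\xi\cdot y}$ for $\xi\in\Xi_t$ by an FFT. For every $j$, obtain $P^*R_0(z_j)f$ from these values by~(\ref{eq:plane}) and Lemma~\ref{lem:butterfly}. Add the contributions of the short scales and of the truncated kernels $b_\nu$ directly.
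\item \emph{Wall solves}. For every $j$, compute $\sigma_j=S(z_j)^{-1}WP^*R_0(z_j)f$ by applying Algorithm~\ref{alg:two} to~(\ref{eq:B}).
\item \emph{Prolongation}. Use Lemma~\ref{lem:butterfly} and~(\ref{eq:plane}) to find the plane wave coefficients of $\sum_j\varrho_jR_0(z_j)P\sigma_j$ on each cube of step~2, summing over $j$ and $\nu$. Evaluate them by one inverse FFT per cube. Add the short range contributions directly, and subtract the total from $u_0$.
\end{enumerate}
\end{algorithm}

{\em Proof of Theorem~{\rm\ref{thm:main}}}.
Choose
\[
\delta=n^{-(2+2\beta)/3},\qquad r=\lceil n^{(4+\beta)/3}\rceil .
\]
Let $\mathcal E$ consist of the exceptional set of Theorem~\ref{thm:flat} and of the points of $\mathcal I$ within $n^{-4}$ of an eigenvalue of $H$. Its measure is at most $O(n^2\delta/r)+2/n=O(n^{-\beta})$.

Fix $E\in\mathcal I\setminus\mathcal E$. Then $\|A^{-1}\|\le n^4$. Lemma~\ref{lem:quad}, with $a+9$ in place of $a$, reduces both operators to~(\ref{eq:sum}), where $\eta_j$ and $1/\eta_j$ are at most $n^{a+9}$. By Theorems~\ref{thm:flat} and~\ref{thm:fast}, every $B(z_j)$ satisfies the hypotheses of Theorem~\ref{thm:two} with $\mathsf w=\Ot(\Lambda^3n^2)$. Recall that $\Lambda^3=n^{3\varepsilon/4}$. The setup for all shifts costs
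\[
\Ot(n^3+r\mathsf w/\delta+r^3)=O(n^{4+\beta+\varepsilon})
\]
and fails with probability $O(J/r)=O(1/n)$. This proves~(i). The wall solves for all shifts take
\begin{equation}\label{eq:wallcost}
\Ot(\mathsf w/\delta+r^2)=O(n^{(8+2\beta)/3+\varepsilon})=o(n^3)
\end{equation}
operations, and their storage obeys the same bound.

By~(\ref{eq:cap}), Algorithm~\ref{alg:av} computes~(\ref{eq:sum}). Its steps are accurately applied matrices with norms $n^{O(1)}$, so the required accuracy is attained with words of $O(\log n)$ bits. Step~1 costs $O(n^3\log n)$. At scale $t$, steps~2 and~4 perform $O((n/t)^2)$ FFTs of size $O(t^3)$. Over all dyadic $t\le2n$, these cost
\[
\sum_tO\bigl((n/t)^2\,t^3\log n\bigr)=O(n^3\log n).
\]
The rest of steps~2 and~4 costs $\Ot(\Lambda^3n^2)$, and step~3 costs~(\ref{eq:wallcost}). This proves~(ii).

The kernel of step~1 is accumulated one shift at a time, and the FFTs of steps~2 and~4 are performed one cube at a time. Thus $O(n^3)$ words suffice throughout.

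Finally, if $f=Pg$, then~(\ref{eq:ids}) gives $P^*R_1f=GS^{-1}g$. This requires only a wall solve and a product with $G$ for each shift. So (iii) follows from~(\ref{eq:wallcost}) and Theorem~\ref{thm:fast}.
\qquad\endproof

\section{Conclusions}\label{sec:concl}

For piecewise homogeneous three-dimensional cavities at most frequencies, the ideal AV preconditioner can be stored in $O(N)$ words and applied to inverse polynomial accuracy in $O(N\log N)$ operations. The same holds for $A^{-1}$. The shape of the cavity affects these bounds only through the constants in (A1) and (A2). As in~\cite{VK}, the construction combines a fast constant coefficient method, a polynomial, and a small dense problem. Here the polynomial acts on the walls, and the dense problems have order about $N^{4/9}$.

The setup cost $O(N^{4/3+\varepsilon})$ remains superlinear, so the full gain appears when the operator is applied many times. The theorem says nothing about the exceptional frequencies or about continuously varying wave speeds. Its constants depend on the number of points per wavelength, and it concerns the discrete system and not the discretization error. We have not optimized the constants or tested the method numerically.

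\end{document}
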